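# A Short Proof of the Convergence Rate of Stein Estimators of Latent Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonlinear multiple response regression, the latent space of the predictors can be estimated from the singular vectors of a single sample average. The main theorem of Tian, Wu and Feng (2025) bounds the error of this estimator by $\mathcal O(\sqrt{rp\ln(pq/\delta)/n})$ with probability at least $1-\delta$. We give a short proof that uses no Bernstein inequality, no union bound over entries and no Davis–Kahan or Wedin theorem. It rests on the convexity of $v\mapsto\cosh\sqrt v$ and on the least squares property of singular vectors. It replaces $\ln(pq/\delta)$ by $\ln(2/\delta)$, gives an explicit constant, and holds for every sample size. The same argument covers the second-order estimator.

## 1 Introduction

A response often depends on many predictors through only a few linear combinations of them. Recovering these combinations without knowing the link function is a classical problem, addressed by sliced inverse regression (Li, 1991) and principal Hessian directions (Li, 1992). When the density of the predictors is known, integration by parts (Stein, 1981) turns it into a moment problem, even for non-Gaussian designs (Yang, Balasubramanian and Liu, 2017).

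Tian, Wu and Feng (2025), cited below as TWF, applied this idea to $q$ responses that share an $r$-dimensional latent space in $\mathbb R^p$. Their main theorem, the first theorem of their Section 3.1, gives the rate stated in the abstract. Its proof computes Gaussian moments, bounds the sub-exponential norm of each centered entry of a sample matrix, and applies Bernstein's inequality and a union bound. It then invokes perturbation theorems of Yu, Wang and Samworth (2015) and O'Rourke, Vu and Wang (2018). The extension to estimated scores by Tian (2026) also applies Bernstein's inequality entry by entry and has the same logarithm.

Two general results are close to our argument. Pinelis (1994) proved dimension-free tail bounds by expanding the hyperbolic cosine of the norm of a martingale, one increment at a time. Quoting his inequality would also remove the factor $\ln(pq)$. We borrow his test function but need no such expansion. Luo, Han and Zhang (2021, Theorems 2 and 5) derived subspace bounds in all Schatten norms from the optimality of the singular value decomposition. Our inequality (S3) is the easy Frobenius case of their argument.

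In this note, we keep the outline of TWF: find the mean of the sample matrix, bound its error, and pass to subspaces. The simplification comes from treating the error matrix as a whole. One application of Jensen's inequality bounds its norm, whatever the dependence among its entries, and one comparison of least squares residuals bounds the subspace error. No concentration or perturbation theorem is quoted, and no lemma of TWF is assumed. The remaining devices are also known. The series estimate (S1) is standard (Vershynin, 2018, Section 2.7), the alignment in (S4) appears in Yu, Wang and Samworth (2015), and Liu, Power and Chen (2025) use a related averaging of moment generating functions.

**Notations:** For a random variable $X$, put $\|X\|_\ell=(\mathbb E|X|^\ell)^{1/\ell}$. The letter $\ell$ ranges over the positive integers. For a matrix $A$, $\|A\|_F$ is the Frobenius norm and $\sigma_r(A)$ is the $r$-th largest singular value. The columns of $\mathrm{SVD}_r(A)$ are $r$ leading orthonormal left singular vectors, with ties broken by any measurable rule. The set of $r\times r$ orthogonal matrices is $\mathcal V_r$.

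## 2 Multiple Response Model and Stein Estimators

### 2.1 Nonlinear Multiple Response Model

We observe independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of a pair $(x,y)\in\mathbb R^p\times\mathbb R^q$ satisfying
$$
y=\mathcal F(B^\top x)+\epsilon,\qquad \mathbb E(\epsilon\mid x)=0. \tag{1}
$$
Here $\mathcal F=(f_1,\dots,f_q)^\top$ is unknown, and $B\in\mathbb R^{p\times r}$ has orthonormal columns, with $r<p$. We write $z=B^\top x$. When there is no sample index, $y_j$ means the $j$-th coordinate of $y$.

### 2.2 Stein's Method for Latent Space Estimation

Let $P$ be the density of $x$. Its first- and second-order scores are $s=-\nabla P/P$ and $T=\nabla^2P/P$, both set to zero where $P=0$.

**Lemma 2.1 (First-order identity).** *Suppose that $P$ and the $f_j$ are differentiable, and that $y_j$, $y_js(x)$ and $\nabla f_j(z)$ are integrable for each $j$. Then*
$$
\mathbb E\{s(x)y^\top\}=BM_1,\qquad M_1=\mathbb E\{\nabla f_1(z),\dots,\nabla f_q(z)\}\in\mathbb R^{r\times q}.
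$$

The first-order estimator of TWF is
$$
\widehat B=\mathrm{SVD}_r\Big\{\frac1n\sum_{i=1}^n s(x_i)y_i^\top\Big\}.
$$

**Lemma 2.2 (Second-order identity).** *Suppose that $P$ and the $f_j$ are twice continuously differentiable, that $y$ is bounded, and that $T(x)$ and the $\nabla^2f_j(z)$ are integrable. With $\bar y=q^{-1}\sum_j y_j$,*
$$
\mathbb E\{\bar y\,T(x)\}=BM_2B^\top,\qquad M_2=\frac1q\sum_{j=1}^q\mathbb E\{\nabla^2f_j(z)\}.
$$

The second-order estimator $\widetilde B$ consists of $r$ orthonormal eigenvectors of $n^{-1}\sum_i\bar y_iT(x_i)$ whose eigenvalues are largest in absolute value. Since this matrix is symmetric, they are also leading left singular vectors.

## 3 Theoretical Analysis

As in TWF, the error of an estimate $U$ is
$$
\operatorname{dist}(B,U)=\inf_{V\in\mathcal V_r}\|B-UV\|_F .
$$
All proofs are in Section II of the Supplement.

### 3.1 Theoretical Guarantees for the First-order Method

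The following assumptions involve positive constants $C_1,C_2,C_3$.

**Assumption 3.1.** $\|s_k(x)\|_{2\ell}\le C_1\sqrt{2\ell}$ for all $k$ and $\ell$.

**Assumption 3.2.** $\|y_j\|_{2\ell}\le C_2\sqrt{2\ell}$ for all $j$ and $\ell$.

**Assumption 3.3.** $P$ and the $f_j$ are differentiable, the $\nabla f_j(z)$ are integrable, and $\sigma_r(M_1)\ge C_3\sqrt{q/r}$.

Assumptions 3.1 and 3.3 are among those of TWF. In place of Assumption 3.2, they require $\|f_j(z)\|_{2\ell}\le C$, and their proof takes the noise to be $\mathcal N(0,\sigma^2)$ and independent of $x$. Such noise has $\mathbb E\epsilon_j^{2\ell}=(2\ell-1)!!\,\sigma^{2\ell}\le(2\ell\sigma^2)^\ell$, so Assumption 3.2 holds with $C_2=C+\sigma$. Their lower bound on each individual expected derivative is not needed.

The normalization $B^\top B=I_r$ and the tail condition on the noise are used in their proof but left implicit in their statement. Section I of the Supplement shows that the statement is false if either is omitted.

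**Theorem 3.4.** *In model (1), let Assumptions 3.1–3.3 hold. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\operatorname{dist}(B,\widehat B)\le\frac{16e\,C_1C_2}{C_3}\sqrt{\frac{rp}{n}\ln\frac2\delta}.
$$

**Remark 3.5.** Since $pq\ge2$, we have $\ln(2/\delta)\le\ln(pq/\delta)$. Theorem 3.4 therefore contains the main theorem of TWF, with no restriction relating $n$, $p$, $q$ and $\delta$.

### 3.2 Theoretical Guarantees for the Second-order Method

**Assumption 3.6.** The conditions of Lemma 2.2 hold. There are positive constants $C_4,C_5,C_6$ such that $\|T_{kk'}(x)\|_\ell\le C_4\ell$ for all $k,k',\ell$, $|y_j|\le C_5$ almost surely for all $j$, and $\sigma_r(M_2)\ge C_6/r$.

These three bounds follow from the assumptions in Section 3.2 of TWF, where both the link values and the noise are bounded.

**Theorem 3.7.** *In model (1), let Assumption 3.6 hold. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
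$$
\operatorname{dist}(B,\widetilde B)\le\frac{8e\,C_4C_5}{C_6}\,\frac{pr}{\sqrt n}\sqrt{\ln\frac2\delta}.
$$

The corresponding bound of TWF has $\ln(p/\delta)$ in place of $\ln(2/\delta)$.

## 4 Discussion and Future Work

The proof uses only two facts about the matrix being averaged: its mean has the column space of $B$, and each entry has sub-exponential moments. For this reason one lemma serves both estimators. We have assumed throughout that the score is known, and we do not treat the results of TWF on plug-in scores or on the relation to PCA. A comparably short analysis with a score estimated from the same sample would be of interest.

---

# Supplementary Material

## I Further Discussion of the Assumptions

This section is not used in the proofs.

*The normalization is needed.* Replacing $(B,\mathcal F)$ by $(2B,\mathcal F(\cdot/2))$ leaves the data unchanged and only halves $M_1$. However, $\operatorname{dist}(2B,\widehat B)\ge\sqrt r$ for every sample.

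*Zero-mean noise is not enough.* Take $p=2$, $q=r=1$, $x\sim\mathcal N(0,I_2)$, $B=(1,0)^\top$ and $f_1=\tanh$. Let $\epsilon$ be symmetric and independent of $x$, with $\mathbb P(|\epsilon|>t)=t^{-3/2}$ for $t\ge1$. All the assumptions stated in TWF's main theorem hold, and $\widehat B=\pm w/\|w\|$ with $w=n^{-1}\sum_i x_iy_i$.

By the law of large numbers, $w\to(\mathbb E\tanh'(z),0)^\top$, so $\|w\|\le1$ with probability tending to one. With probability at least $1-1/e$, some $|\epsilon_i|$ exceeds $n^{2/3}$. Given the responses, $w_2\sim\mathcal N(0,n^{-2}\sum_iy_i^2)$, so $|w_2|$ exceeds half its conditional standard deviation with probability above $0.6$. Hence, for large $n$, with probability at least $1/3$,
$$
\operatorname{dist}(B,\widehat B)\ge\frac{|w_2|}{\|w\|}\ge\frac{n^{2/3}-1}{2n}.
$$
This rules out an $\mathcal O(n^{-1/2})$ bound at $\delta=1/4$.

## II Proofs of Main Results

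### II.1 Proofs for the First-order Method

**Proof of Lemma 2.1.** Put $g(x)=f_j(B^\top x)P(x)$. Since $\nabla P=0$ wherever $P$ attains the minimum value $0$, we have everywhere
$$
\nabla g=\{B\nabla f_j(z)-f_j(z)s(x)\}P(x).
$$
As $f_j(z)=\mathbb E(y_j\mid x)$, both $g$ and $\nabla g$ are integrable. By Fubini's theorem, they are integrable on almost every line parallel to the $k$-th axis.

The fundamental theorem of calculus holds for an everywhere differentiable function with integrable derivative (Rudin, 1987, Theorem 7.21). So on each such line $g$ has limits at both ends, and integrability forces these limits to be zero. Thus $\int\partial_kg=0$ for every $k$, which says that $B\,\mathbb E\nabla f_j(z)=\mathbb E\{f_j(z)s(x)\}=\mathbb E\{y_js(x)\}$. ∎

The rest of the work is in one lemma.

**Lemma II.1.** *Let $\bar Z$ be the average of $n$ independent copies of a random $p\times m$ matrix $Z$, and let $U=\mathrm{SVD}_r(\bar Z)$. Suppose that $\|Z_{kj}\|_\ell\le K\ell$ for all $k,j,\ell$, and that $\mathbb EZ=BA$ with $\gamma=\sigma_r(A)>0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
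$$
\operatorname{dist}(B,U)\le\frac{8eK}{\gamma}\sqrt{\frac{pm}{n}\ln\frac2\delta}.
$$

**Proof.** Put $M=\mathbb EZ$, $\Delta=\bar Z-M$, $Q=I_p-UU^\top$ and $L=2eK$.

*Step 1: the error matrix.* Let $X=Z_{kj}/L$. Since $\ell!\ge(\ell/e)^\ell$, we have $\mathbb E|X|^\ell\le2^{-\ell}\ell!$. So for $|t|\le1$,
$$
\mathbb Ee^{tX}\le1+t\,\mathbb EX+t^2\sum_{\ell\ge2}2^{-\ell}\le e^{t\,\mathbb EX+t^2/2}. \tag{S1}
$$
The variable $n\Delta_{kj}/L$ is a sum of $n$ independent copies of $X-\mathbb EX$, so (S1) gives $\mathbb E\cosh(tn\Delta_{kj}/L)\le e^{nt^2/2}$. The function $\cosh\sqrt v=1+v/2!+v^2/4!+\cdots$ is convex on $[0,\infty)$. Jensen's inequality, applied to the average of the $pm$ squared entries, yields
$$
\mathbb E\cosh\Big(\frac{tn\|\Delta\|_F}{L\sqrt{pm}}\Big)\le\frac1{pm}\sum_{k,j}\mathbb E\cosh\Big(\frac{tn\Delta_{kj}}{L}\Big)\le e^{nt^2/2}.
$$
By Markov's inequality, for $0<t\le1$,
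$$
\mathbb P\big(\|\Delta\|_F>tL\sqrt{pm}\big)\le\frac{e^{nt^2/2}}{\cosh(nt^2)}\le2e^{-nt^2/2}. \tag{S2}
$$

*Step 2: the subspace.* The span of $U$ fits the columns of $\bar Z$ at least as well as the span of $B$ (Eckart and Young, 1936). Indeed, let $u_1,\dots,u_p$ be a full basis of left singular vectors of $\bar Z$, with singular values $d_1\ge\dots\ge d_p\ge0$. The weights $\|B^\top u_k\|^2$ lie in $[0,1]$ and sum to $r$, so
$$
\|B^\top\bar Z\|_F^2=\sum_kd_k^2\|B^\top u_k\|^2\le\sum_{k\le r}d_k^2=\|U^\top\bar Z\|_F^2 .
$$
By this, Pythagoras' theorem and $(I_p-BB^\top)M=0$,
$$
\|QM\|_F\le\|Q\bar Z\|_F+\|\Delta\|_F\le\|(I_p-BB^\top)\bar Z\|_F+\|\Delta\|_F\le2\|\Delta\|_F. \tag{S3}
$$
Take a polar decomposition $U^\top B=VH$, with $V\in\mathcal V_r$ and $0\preceq H\preceq I_r$. Since $M=BA$ and $AA^\top\succeq\gamma^2I_r$,
$$
\|B-UV\|_F^2=2\operatorname{tr}(I_r-H)\le2\operatorname{tr}(I_r-H^2)=2\|QB\|_F^2\le\frac{2\|QM\|_F^2}{\gamma^2}. \tag{S4}
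$$

*Conclusion.* Set $t=\sqrt{2\ln(2/\delta)/n}$. If $t\le1$, then (S2) and (S3) give $\|QM\|_F\le2tL\sqrt{pm}$ with probability at least $1-\delta$. If $t>1$, this bound always holds, because $\|QM\|_F\le\|M\|_F\le K\sqrt{pm}$. Substituting it into (S4) proves the lemma. ∎

**Proof of Theorem 3.4.** Let $Z=s(x)y^\top$. By the Cauchy–Schwarz inequality,
$$
\|Z_{kj}\|_\ell\le\|s_k(x)\|_{2\ell}\|y_j\|_{2\ell}\le2C_1C_2\ell .
$$
In particular $Z$ is integrable, and Lemma 2.1 gives $\mathbb EZ=BM_1$. Apply Lemma II.1 with $m=q$, $K=2C_1C_2$ and $\gamma\ge C_3\sqrt{q/r}$. ∎

### II.2 Proofs for the Second-order Method

**Proof of Lemma 2.2.** Put $h(x)=q^{-1}\sum_jf_j(B^\top x)$. This equals $\mathbb E(\bar y\mid x)$, so it is bounded on $\{P>0\}$. On $\{P=0\}$ we have $\nabla P=0$. Hence $\nabla^2P=0$ almost everywhere on that set, since the gradient of a $C^1$ function vanishes almost everywhere on its zero set. Thus $\nabla^2P=TP$ almost everywhere, and $\nabla^2P$ is integrable. So is $\nabla P$, by Taylor's formula along the $k$-th coordinate vector $e_k$:
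$$
\partial_kP(x)=P(x+e_k)-P(x)-\int_0^1(1-u)\,\partial_k^2P(x+ue_k)\,du .
$$
It follows that $hP$, $h\nabla P$ and $h\nabla^2P$ are integrable.

Let $\chi_R=\chi(\cdot/R)$, where $\chi$ is smooth, compactly supported and equal to $1$ near the origin. Integrating by parts twice,
$$
\int\chi_RP\,\nabla^2h=\int h\,\nabla^2(\chi_RP).
$$
The terms on the right that contain a derivative of $\chi_R$ are $\mathcal O(1/R)$. Letting $R\to\infty$ gives $BM_2B^\top=\mathbb E\nabla^2h(x)=\mathbb E\{h(x)T(x)\}=\mathbb E\{\bar y\,T(x)\}$. ∎

**Proof of Theorem 3.7.** Let $Z=\bar y\,T(x)$. Its entries satisfy $\|Z_{kk'}\|_\ell\le C_4C_5\ell$. By Lemma 2.2, $\mathbb EZ=BA$ with $A=M_2B^\top$, and $\sigma_r(A)=\sigma_r(M_2)$. Apply Lemma II.1 with $m=p$, $K=C_4C_5$ and $\gamma\ge C_6/r$. ∎
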